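\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{proposition}{Proposition}

\title{A Short Proof of Universal Approximation in a Synthetic Prediction Market using One-Sided Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nakshatri, Menon, Giles, Rajtmajer and Griffin that a synthetic prediction market with ellipsoidal agents can reproduce the labels of a finite data set to any accuracy. The original proof follows alternating purchases of the two assets and tunes the liquidity factor to limit the resulting price swings. We show that when the agents' radius is at most a quarter of the distance between the classes, only one asset is ever bought. The price then moves in one direction and stops. The argument works for every liquidity factor and initial state, and it proves convergence on every input. Approximation of measurable binary functions in $L^2$ follows directly. A three agent example shows that the larger radii allowed in the original proof can produce a price with no limit.
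\end{abstract}

\section{Introduction}
A prediction market trades assets that pay off when an event occurs, and its prices are read as forecasts \cite{wolfers}. A common way to set these prices is Hanson's logarithmic market scoring rule (LMSR) \cite{hanson}. In a synthetic (or artificial) market the traders are programs that observe a feature vector, and the final price is the output of a classifier. Markets of this kind were developed by Barbu and Lay \cite{barbu} and by Storkey \cite{storkey}.

Nakshatri et al.\ \cite{nakshatri} introduced an LMSR market in which each agent values its asset according to the position of the input relative to an ellipsoid. The model has since been used in markets that combine human and artificial traders \cite{chakravorti}. Price convergence has been studied for a continuous time analogue by Gampe and Griffin \cite{gampe}, and for risk-averse traders by Yu et al.\ \cite{yu}.

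The main theorem of \cite{nakshatri} (Proposition 1 there) states that one agent per data point suffices to bring the limiting price within $\epsilon$ of every label. The only earlier proof we know is the original one. It surrounds each data point with a ball containing no other data point and lets the agent at the input bid up the correct asset. This makes the wrong asset cheap, and other agents may begin to buy it. The proof therefore splits into two cases, follows the alternating rounds of purchases, and takes the liquidity factor small enough to control all of them.

In this paper we avoid that analysis by making the second case impossible. In log-odds, an agent's valuation is a paraboloid, and narrowing the paraboloid lowers its distant values without raising its peak. Once the paraboloids are narrow enough, the agents near the input stop buying before the wrong asset is cheap enough to attract anyone. We obtain the following:
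\begin{enumerate}
\item The approximation theorem follows from a single upper bound on the log-odds. The liquidity factor and the initial state are arbitrary, and trading ends in finite time on every input.
\item Every measurable binary function on a set of finite measure can be approximated in $L^2$. This contains Proposition 2 of \cite{nakshatri}, whose proof is sketched there.
\item Balls that merely isolate the data points do not guarantee that the limiting price exists.
\end{enumerate}
The agents we use are those of the proof in \cite{nakshatri}; our contribution is the choice of radius and the argument it permits. Classification by stored prototypes, with regions of influence adjusted to remove errors, is much older; see Reilly, Cooper and Elbaum \cite{reilly}.

\Cref{sec:Model} recalls the market and rewrites its purchase rule in log-odds. \Cref{sec:Properties} proves the three results in the order listed, and \cref{sec:Conclusions} concludes.

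\section{Binary Market Model}\label{sec:Model}
We use the model of \cite{nakshatri}, with unlimited funds as in the theorem proved there. There are two assets, numbered $0$ and $1$, and $N$ agents who all observe an input $\mathbf{x}\in\mathbb{R}^n$. The state at epoch $t=0,1,2,\dots$ is the pair of integers $\mathbf{q}_t=(q^0_t,q^1_t)$ counting the units sold. In each epoch every agent buys at most one unit, and the purchases are added to $\mathbf{q}_t$ to give $\mathbf{q}_{t+1}$.

\subsection{Market Details}
Fix a liquidity factor $\beta>0$ and let $\sigma(u)=e^u/(1+e^u)$. For $y\in\{0,1\}$, the \emph{log-odds} and the LMSR spot price of Asset $y$ are:
\begin{equation*}
z^y_t=\beta\left(q^y_t-q^{1-y}_t\right),\qquad p^y_t=\sigma(z^y_t).
\end{equation*}
Thus $z^{1-y}_t=-z^y_t$, and a purchase of Asset $y$ adds $\beta$ to its log-odds. One unit of Asset $y$ costs:
\begin{equation}
\kappa^y_t=\frac{1}{\beta}\log\left(\frac{e^{\beta(q^y_t+1)}+e^{\beta q^{1-y}_t}}{e^{\beta q^y_t}+e^{\beta q^{1-y}_t}}\right)
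=\frac{1}{\beta}\int_{z^y_t}^{z^y_t+\beta}\sigma(u)\,du.
\label{eqn:Cost}
\end{equation}
The second equality holds because $\sigma$ is the derivative of $\log(1+e^u)$; it is the familiar fact that cost is the integral of price \cite{hanson}.

We say the market \emph{halts} on $\mathbf{x}$ if only finitely many purchases are made. In that case the long-run price $\bar p^1(\mathbf{x})=\lim_{t\to\infty}p^1_t(\mathbf{x})$ exists.

\subsection{Agent Purchase Policies}
Agent $i$ has a center $\mathbf{h}^i\in\mathbb{R}^n$ and trades only in Asset $y^i$. It values this asset at $\sigma(s^i)$, where its \emph{score} is:
\begin{equation*}
s^i=\alpha^i\left(1-\sum_{k=1}^n\theta^i_k\left(x_k-h^i_k\right)^2\right)+w^i_p\left(p^{y^i}_t-p^{y^i}_0\right)+\theta^i_0.
\end{equation*}
It buys at epoch $t$ exactly when $\sigma(s^i)\geq(1+\tau)\kappa^{y^i}_t$. The coefficients of the score and the threshold $\tau\in[0,1)$ are chosen by the designer of the market.

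As in \cite{nakshatri}, we take $\tau=w^i_p=\theta^i_0=0$ and use spherical agents. With $\alpha^i=\alpha>0$ and $\theta^i_k=1/r^2$ for $k=1,\dots,n$, the scores become:
\begin{equation}
s^i=\alpha\left(1-\frac{\lVert\mathbf{x}-\mathbf{h}^i\rVert^2}{r^2}\right).
\label{eqn:Score}
\end{equation}
Since $\sigma$ is strictly increasing, \cref{eqn:Cost} gives $\sigma(z^y_t)<\kappa^y_t<\sigma(z^y_t+\beta)$. Consequently:
\begin{equation}
\text{Agent $i$ buys only if } z^{y^i}_t<s^i,\quad\text{and declines only if } z^{y^i}_t>s^i-\beta.
\label{eqn:Rule}
\end{equation}

\section{Properties of the Market}\label{sec:Properties}
Except where stated otherwise, the liquidity factor $\beta>0$ and the initial state $\mathbf{q}_0$ are arbitrary and fixed in advance.

\subsection{Approximation}
The first assertion below is Proposition 1 of \cite{nakshatri}. The second strengthens it, and is what we prove.

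\begin{proposition}\label{prop:Approximation}
Let $\mathbf{h}^1,\dots,\mathbf{h}^N\in\mathbb{R}^n$ have labels $y^1,\dots,y^N\in\{0,1\}$, with $y^i=y^j$ whenever $\mathbf{h}^i=\mathbf{h}^j$, and let $\epsilon>0$. Then some market with $N$ agents satisfies:
\begin{equation}
\lim_{t\to\infty}\left|p^1_t(\mathbf{h}^i)-y^i\right|<\epsilon\qquad(i=1,\dots,N).
\label{eqn:Limit}
\end{equation}
More precisely, take any $r>0$ such that differently labeled points are at least $4r$ apart. The market can be chosen so that it halts on every input, and $|\bar p^1(\mathbf{x})-y^i|<\epsilon$ whenever $\lVert\mathbf{x}-\mathbf{h}^i\rVert\leq r/2$.
\end{proposition}

\begin{proof}
Such an $r$ exists because the data set is finite and differently labeled points are distinct. Use the agents of \cref{eqn:Score}, with $\alpha$ so large that:
\begin{equation*}
\alpha\geq N\beta,\qquad \alpha\geq|z^1_0|,\qquad \sigma(3\alpha/4-\beta)>1-\epsilon.
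\end{equation*}
Fix an input $\mathbf{x}$. The data points at distance less than $2r$ from $\mathbf{x}$ share a label $y$ (if there are none, take $y=1$). Hence the agents trading Asset $y$ have score at most $\alpha$, and the agents trading Asset $1-y$ have score at most $-3\alpha$.

By \cref{eqn:Rule}, $z^y_t$ can increase only when it is below $\alpha$, and it then increases by at most $N\beta\leq\alpha$. Since $z^y_0\leq\alpha$, we have:
\begin{equation}
z^y_t\leq 2\alpha\qquad\text{for all } t.
\label{eqn:Bound}
\end{equation}
By \cref{eqn:Rule} again, a purchase of Asset $1-y$ requires $z^y_t>3\alpha$, so none is ever made. Every purchase therefore adds $\beta$ to $z^y_t$, and \cref{eqn:Bound} forces the market to halt.

If $\lVert\mathbf{x}-\mathbf{h}^i\rVert\leq r/2$, then $y^i=y$ and $s^i\geq3\alpha/4$. Agent $i$ declines in the final state, so by \cref{eqn:Rule} the final price of Asset $y^i$ exceeds $\sigma(3\alpha/4-\beta)>1-\epsilon$. As the two prices sum to one, $|\bar p^1(\mathbf{x})-y^i|<\epsilon$.
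\end{proof}

The proof does not need the agents to act simultaneously. It applies unchanged if only some of them visit the market in each epoch, provided that each visits infinitely often.

Because \cref{prop:Approximation} controls a ball around each data point, passing from data sets to functions requires only a finite cover. Write $\mu$ for Lebesgue measure. We use its inner regularity: the measure of a measurable set is the supremum of the measures of its compact subsets \cite[Theorem 2.40]{folland}.

\begin{proposition}\label{prop:L2}
Let $X\subset\mathbb{R}^n$ be a measurable set of finite measure, let $\phi:X\to\{0,1\}$ be measurable, and let $\epsilon>0$. Then some market with finitely many agents halts on every input and satisfies:
\begin{equation*}
\int_X\left|\phi(\mathbf{x})-\bar p^1(\mathbf{x})\right|^2d\mathbf{x}<\epsilon.
\end{equation*}
\end{proposition}

\begin{proof}
Take $\delta>0$ with $\delta^2\mu(X)+\delta<\epsilon$. Choose compact sets $C_y\subseteq\phi^{-1}(y)$ for $y=0,1$ with $\mu(X\setminus(C_0\cup C_1))<\delta$. Being disjoint and compact, they are at least $4r$ apart for some $r>0$. Cover each $C_y$ by finitely many balls of radius $r/2$ centered in $C_y$, and give these centers the label $y$. \Cref{prop:Approximation} yields a market that halts on every input and has $|\phi-\bar p^1|<\delta$ on $C_0\cup C_1$.

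Each purchase decision is an inequality between continuous functions of $(\mathbf{x},\mathbf{q}_t)$. By induction $\mathbf{q}_t$ is a Borel function of $\mathbf{x}$, and hence so is $\bar p^1$. Since $|\phi-\bar p^1|\leq1$ on all of $X$, the integral is at most $\delta^2\mu(X)+\delta<\epsilon$.
\end{proof}

Proposition 2 of \cite{nakshatri} is the case $X=D$, $\phi=\chi_D$, where $D$ is a finite union of simply connected compact sets and $\chi_D$ is its characteristic function. Taking $X$ to be a large ball containing $D$ controls the error on $X\setminus D$ as well.

\subsection{Convergence}
The proof in \cite{nakshatri} asks only that each agent's ball contain no data point other than its center. It then takes $\alpha$ large and $\beta$ small to confine the price to a short interval. This bounds the upper limit of the error in \cref{eqn:Limit}, but does not show that the limit exists. The next example, which is not needed for the results above, shows that the limit can fail to exist under that condition on the radii, however large $\alpha$ is and however small $\beta$ is.

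\begin{proposition}\label{prop:Cycle}
Give the points $-1,0,1\in\mathbb{R}$ the labels $0,1,0$. Use the agents of \cref{eqn:Score} with $r=\sqrt{2/3}<1$ and $\alpha\geq6\beta$, and let $q^0_0=q^1_0$. On the input $0$, the price $p^1_t$ eventually alternates between two distinct values.
\end{proposition}

\begin{proof}
The middle agent has score $\alpha$, both outer agents have score $-\alpha/2$, and all decisions depend only on $z=z^1_t\in\beta\mathbb{Z}$. By \cref{eqn:Rule}, the middle agent buys when $z\leq\alpha-\beta$, while the outer agents decline when $z\leq\alpha/2$ and buy when $z\geq\alpha/2+\beta$. The least $\zeta\in\beta\mathbb{Z}$ at which the outer agents buy therefore satisfies:
\begin{equation*}
0<\zeta<\alpha/2+2\beta\leq\alpha-\beta.
\end{equation*}
Below $\zeta$ only the middle agent buys, and $z$ rises by $\beta$. At $\zeta$ all three agents buy, and $z$ falls by $\beta$. Starting from $0$, the log-odds climb to $\zeta$ and then alternate between $\zeta$ and $\zeta-\beta$.
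\end{proof}

For the same data, \cref{prop:Approximation} gives a market that halts on every input when $r\leq1/4$ and $\alpha$ is large.

\section{Conclusions and Future Directions}\label{sec:Conclusions}
We have reduced the approximation theorem of Nakshatri et al.\ to a comparison of two numbers: the log-odds of the correct asset never exceed $2\alpha$, and no opposing agent buys unless they exceed $3\alpha$. This removes the case analysis and the tuning of the liquidity factor, and it establishes the existence of the limiting price.

Our construction uses one narrow agent for each data point and makes no use of the price sensitivities $w^i_p$. A natural next question is how few agents can fit a given data set while still halting on every input, and whether price sensitivity reduces that number.

\end{document}
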